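# The gain from entangled codewords in a two-phase multi-way relaying channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the broadcast phase of a network in which $K$ nodes exchange classical messages through a relay. For $K=2$, Boche, Cai and Deppe determined the capacity region when the codewords are tensor products of fixed signal states. We ask by which factor entangled codewords can enlarge the region of all product codes. If every link from the relay to a node is entanglement breaking, the factor is at most $K/2$, so two nodes gain nothing. We construct an explicit broadcast channel with entanglement-breaking links and one output qubit per node for which the factor is at least $(1-o(1))K/\log K$. This order is optimal for receivers of any fixed dimension: for such receivers the factor is $O(K/\log K)$, whether or not the links break entanglement.

## 1 Introduction

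In bidirectional relaying, two nodes first send their messages to a relay. The relay then broadcasts one codeword, and each node decodes it with the help of its own message. The capacity region of the broadcast phase was found in [2] for classical channels and in [1] for classical-quantum channels. The extension to $K$ nodes is called the multi-way relay channel (cf. [3]).

The authors of [1] divide the relay's task into choosing signal states and coding for the resulting classical-quantum channel. All codewords are then product states. We study how much can be gained by giving up this restriction.

For arbitrary links there is no limit, because even a single link can have a superadditive Holevo quantity [4], by an arbitrarily large factor [5]. This effect has nothing to do with the network. It is absent for entanglement-breaking links, for each of which product codewords are optimal by Shor's theorem [6]. The relay, however, has to serve all links with the same codeword, and Shor's theorem says nothing about this. We prove three results.

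1. There is an explicit broadcast channel with $K$ entanglement-breaking links and qubit receivers on which entangled codewords multiply the symmetric rate by at least $(1-o(1))K/\log K$. Two orthogonal signal states on pairs of channel uses suffice, and there is a gain already for $K=10$ (Theorem 1).
2. For entanglement-breaking links of any dimension, the gain is at most $K/2$. For two nodes with such links, the approach of [1] is therefore optimal, provided that the signal states may be chosen freely (Theorem 2).
3. For every broadcast channel whose receivers have dimension at most $d$, the gain is at most $c_dK/\log K$. The constant depends neither on the input dimension nor on the block length (Theorem 3).

To our knowledge, no gain was previously known for a broadcast channel with entanglement-breaking links, either in this model or for a common message. The closest earlier work is the following. Grudka and Horodecki [7] found superadditivity for an entanglement-breaking multiple-access channel used together with a second channel that transmits entanglement. Schwonnek [8] proved that linear entropic uncertainty relations for two projective measurements are additive. He also recorded a counterexample of Gühne for three measurements, which uses the Pauli observables and a Bell state.

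We borrow the idea of Gühne's example, together with the uncertainty relation for anticommuting observables (cf. [9]). The obstacle is that these measurements cannot be the links of one broadcast channel. Measurements that can be performed together give no gain at all (Remark 1). We therefore need entanglement-breaking links that have a joint channel, but no entanglement-breaking one. Such links are known to exist (cf. [10], and [11] for a related phenomenon). Ours record each observable so weakly that the other observables are hardly disturbed. For a single receiver, a low-noise construction from unitaries with small expectations appears in [12].

## 2 Basic definitions

### 2.1 A two-phase protocol for $K$ nodes

Let $K\ge2$. Node $l$ has a message of rate $r_l$ and wants the messages of all other nodes. It thus has to receive information at the rate
$$R_l=\sum_{j\ne l}r_j .\tag{1}$$
For $K=2$, these are the rates $R_1,R_2$ of [1]. In the multiple-access phase the relay decodes all messages. In the broadcast phase it transmits one codeword that depends on all of them. No entanglement is shared in advance.

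### 2.2 Notations and communication scenarios

All Hilbert spaces are finite-dimensional. We write $\log$ for the binary logarithm, $h$ for the binary entropy, and $S$, $D$, $I$ for the von Neumann entropy, relative entropy and mutual information.

A broadcast channel is a quantum channel $N$ from $A$ to $B_1\cdots B_K$. Its marginal $W_l$ from $A$ to $B_l$ is called the *link* of node $l$. A channel is *entanglement breaking* if it consists of a measurement followed by the preparation of a state that depends on the outcome.

For a finite ensemble $\mathcal E=\{P(x),\rho_x\}$ with label $X$, and a channel $W$ with output $B$, the Holevo quantity is $\chi(\mathcal E;W)=I(X:B)$. If we choose one of several ensembles at random and add its name to the label, the resulting Holevo quantity is at least the average of the individual ones.

### 2.3 Code concepts

A code of length $n$ for the broadcast phase assigns a state on $A^n$ to every tuple of messages. Node $l$ measures its $n$ outputs with a POVM that may depend on its own message. The code is a *product code* if every codeword is a tensor product of $n$ states, not necessarily taken from an orthogonal set. Rates are *achievable* if they can be approached by codes whose average error probability tends to zero.

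Let $\mathcal R_n(N)$ be the closure of the set of nonnegative vectors $(R_1,\dots,R_K)$ for which some ensemble $\mathcal E$ on $A^n$ satisfies
$$R_l\le\tfrac1n\chi(\mathcal E;W_l^{\otimes n})\qquad\text{for all }l.\tag{2}$$
This set is compact and convex. Let $\mathcal R_\infty(N)$ be the closure of $\bigcup_n\mathcal R_n(N)$. The *gain* of $N$ is
$$g(N)=\inf\{g\ge1:\ \mathcal R_\infty(N)\subset g\,\mathcal R_1(N)\}.\tag{3}$$

## 3 The gain of the multi-way relaying quantum channel

The following lemma is the coding theorem of [1], whose argument applies to any number of nodes.

**Lemma 1.** *Message rates are achievable in the broadcast phase if and only if the vector (1) lies in $\mathcal R_\infty(N)$. They are achievable by product codes if and only if it lies in $\mathcal R_1(N)$.*

*Proof.* Draw the codewords independently, with i.i.d. letters from an ensemble as in (2). The codewords compatible with the message of node $l$ form a random code of rate $R_l$. If (2) is strict, the expected error of this code tends to zero by the Holevo–Schumacher–Westmoreland theorem [13, 14]. Hence some realization is good for all nodes.

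Conversely, let $M$ be the uniformly distributed tuple of messages. By Fano's inequality and the Holevo bound,
$$nR_l-o(n)\le I(M:B_l^n|M_l)\le I(M:B_l^n).$$
For a product code the last term is at most $\sum_iI(M:B_{l,i})\le n\chi(\mathcal E;W_l)$, where $\mathcal E$ is the ensemble of all letters of all codewords. ∎

### 3.1 An unbounded gain with entanglement-breaking links

**Theorem 1.** *For $K\ge2$ and $0<p<1/K$ there is a broadcast channel $N_{K,p}$ with $\lceil K/2\rceil$ input qubits, one output qubit per node, and entanglement-breaking links, for which the following holds. The largest $R$ with $(R,\dots,R)\in\mathcal R_1$ is*
$$R_{\rm prod}=\frac{h(p)-h(\mu)}{K},\qquad\text{where }\mu(1-\mu)=(K-1)p^2.\tag{4}$$
*The region $\mathcal R_2$ contains $(R_{\rm ent},\dots,R_{\rm ent})$ with*
$$R_{\rm ent}=p(1-p)\Big[1-h\Big(\frac{(K-1)p}{2(1-p)}\Big)\Big].\tag{5}$$
*In particular, $g(N_{10,\,1/100})>1.03$. For $p=1/(K\log K)$ and $K\to\infty$,*
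$$g(N_{K,p})\ge \frac{R_{\rm ent}}{R_{\rm prod}}\ge(1-o(1))\frac K{\log K}.$$

*Proof.*

*Definition of the channel:*

On $\lceil K/2\rceil$ qubits, the Jordan–Wigner construction gives pairwise anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_{K+1}$. Let $|e_0\rangle$ be the state of $K$ qubits in which all are $0$, and let $|e_l\rangle$ be the state in which only qubit $l$ is $1$. Define an isometry from $A$ to $AB_1\cdots B_K$ by
$$V=\sqrt{1-Kp}\;\mathrm{id}\otimes|e_0\rangle+\sqrt p\,\sum_{l=1}^K\gamma_l\otimes|e_l\rangle ,\tag{6}$$
and put $N_{K,p}(\rho)=\mathrm{tr}_A(V\rho V^\dagger)$.

When all output qubits except the $l$th are traced out, the only off-diagonal terms that survive are $|e_l\rangle\langle e_0|$ and its adjoint. With $c=\sqrt{p(1-Kp)}$ we obtain
$$W_l(\rho)=\beta(\mathrm{tr}\,\rho\gamma_l),\qquad \beta(t)=\begin{pmatrix}1-p&ct\\ ct&p\end{pmatrix}.\tag{7}$$
Since $\det\beta(\pm1)=(K-1)p^2\geq0$, the matrices $\beta(\pm1)$ are states. The link $W_l$ measures $\gamma_l$ and prepares $\beta(\pm1)$ according to the outcome. Hence it is entanglement breaking.

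*Analysis of product codes:*

For a state $\rho$ put $t_l=\mathrm{tr}\,\rho\gamma_l$. The operator $\sum_lt_l\gamma_l$ has expectation $\sum_lt_l^2$, and its square is $(\sum_lt_l^2)\,\mathrm{id}$. Therefore $\sum_lt_l^2\le1$.

The squared length of the Bloch vector of $\beta(t)$ is $z=(1-2p)^2+4c^2t^2$, and
$$1-S(\beta(t))=\frac1{\ln2}\sum_{k\ge1}\frac{z^k}{2k(2k-1)}.$$
Thus $h(p)-S(\beta(t))$ is a convex function of $t^2$. It vanishes at $t=0$ and equals $h(p)-h(\mu)$ at $t^2=1$. It follows that
$$h(p)-S(\beta(t))\le t^2\,[h(p)-h(\mu)].$$
Every average output has entropy at most $h(p)$. So every ensemble on $A$ satisfies
$$\sum_l\chi(\mathcal E;W_l)\le h(p)-h(\mu).$$
Two equiprobable eigenvectors of $\gamma_l$ with opposite eigenvalues give node $l$ exactly the rate $h(p)-h(\mu)$. Time sharing among the nodes proves (4).

*Definition of the entangled signal states:*

The operators $\gamma_l\otimes\gamma_l$, $l\le K$, commute. Let $\Phi_0$ be a common unit eigenvector, and let $\Phi_1=(\gamma_{K+1}\otimes\mathrm{id})\Phi_0$. Then $\Phi_1$ is a common eigenvector with all $K$ eigenvalues reversed. In particular it is orthogonal to $\Phi_0$.

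For $j\ne l$, the operators $\gamma_l\otimes\mathrm{id}$ and $\mathrm{id}\otimes\gamma_l$ anticommute with $\gamma_j\otimes\gamma_j$. So they have expectation zero in both states. By (7), the two signal states give each node the two outputs
$$\beta(0)\otimes\beta(0)\pm c^2\,\sigma_x\otimes\sigma_x ,$$
where $\sigma_x=|0\rangle\langle1|+|1\rangle\langle0|$.

*Analysis of the entangled code:*

Let each node measure in the basis $|00\rangle$, $|11\rangle$, $(|01\rangle\pm|10\rangle)/\sqrt2$. The probabilities of the first two outcomes do not depend on the signal. The last two have probabilities $p(1-p)\pm c^2$, in an order determined by the signal. This is a binary symmetric channel with erasures. A symbol is delivered with probability $2p(1-p)$, and is then flipped with probability
$$\frac{p(1-p)-c^2}{2p(1-p)}=\frac{(K-1)p}{2(1-p)}.$$
For equiprobable signals its mutual information is $2R_{\rm ent}$. This is a lower bound on the Holevo quantity of two uses, which proves (5).

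For $K=10$ and $p=1/100$ we get $R_{\rm prod}<0.007039$ and $R_{\rm ent}=0.0099\,[1-h(1/22)]>0.007258$. For $p=1/(K\log K)$ we get $R_{\rm ent}=(1-o(1))p$, whereas
$$R_{\rm prod}\le \frac{p\log(e/p)}{K}=(1+o(1))\frac{p\log K}{K}.\qquad∎$$

### 3.2 Upper bounds

**Theorem 2.** *If all links of $N$ are entanglement breaking, then $g(N)\le K/2$. In particular, for two such links, $\mathcal R_\infty(N)=\mathcal R_1(N)$.*

*Proof.* We condition on measurement outcomes, as in the proof of Shor's theorem in [15], and use opposite orders for two links.

Fix an ensemble on $A^n$ with label $X$, and put $R_l=\frac1nI(X:B_l^n)$. Let $l\neq l'$. Write $Y_i$ and $Y_i'$ for the outcomes obtained when the measurement of $W_l$, respectively $W_{l'}$, is applied to $A_i$. The variable
$$U_i=(X,Y_1,\dots,Y_{i-1},Y'_{i+1},\dots,Y'_n)$$
is well defined, because no system is measured twice. Conditioning $A_i$ on $U_i$ gives an ensemble $\mathcal E_i$ on $A$. By the chain rule and data processing,
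$$nR_l\le\sum_iI(B_{l,i}:XB_{l,1}\cdots B_{l,i-1})\le\sum_iI(B_{l,i}:U_i)=\sum_i\chi(\mathcal E_i;W_l).$$
The chain rule in the reverse order gives $nR_{l'}\le\sum_i\chi(\mathcal E_i;W_{l'})$, with the same ensembles. So $\mathcal R_1$ contains the vector with entries $R_l,R_{l'}$ in positions $l,l'$ and zeros elsewhere. Averaging over all pairs gives $\frac2K(R_1,\dots,R_K)\in\mathcal R_1$. ∎

For receivers of fixed dimension, the logarithm in Theorem 1 cannot be removed.

**Theorem 3.** *For every $d$ there is a constant $c_d$ such that every broadcast channel $N$ with $K\ge2$ receivers of dimension at most $d$ satisfies*
$$g(N)\le c_d\,\frac K{\log K}.$$

We will bound the correlation between one output of a node and its earlier outputs, one matrix entry at a time. For an entry between two comparable eigenvalues of a reference state, this correlation is detected by a measurement, and all nodes can perform their measurements together. An entry between very different eigenvalues already carries an extra factor $\log K$ in the single-letter Holevo quantity. The main step shows that entangled codewords cannot give this factor to many nodes at once.

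*Proof.* In this proof information is measured in nats, and $a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on $d$.

*Tools:*

For $a,b>0$ let $\Lambda(a,b)=(\ln a-\ln b)/(a-b)$, with $\Lambda(a,a)=1/a$. This function decreases in each variable, is homogeneous of degree $-1$, and is at most $1/\sqrt{ab}$. For $s,t>0$,
$$\Lambda(sa,tb)=\int_0^\infty\frac{du}{(t+su)(a+ub)}.\tag{8}$$
Let $\sigma\ge0$ have nonzero eigenvalues $\mu_a$. Let $\xi$ be an operator on the support of $\sigma$, with entries $\xi_{ab}$ in an eigenbasis. For $u>0$ define
$$\|\xi\|_\sigma^2=\sum_{a,b}|\xi_{ab}|^2\Lambda(\mu_a,\mu_b),\qquad G_u(\xi|\sigma)=\sum_{a,b}\frac{|\xi_{ab}|^2}{\mu_a+u\mu_b},\qquad \eta(u)=u\ln(1+1/u).$$
The first expression is the Bogoliubov–Kubo–Mori metric. The forms $G_u$ and their monotonicity are standard (cf. [16]).

**Lemma 2** (cf. [17, Sect. 2.3]). *The norm $\|\xi\|_\sigma$ does not increase when $\sigma$ increases in the operator order. For states with $\operatorname{supp}\rho\subset\operatorname{supp}\sigma$,*
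$$D(\rho\|\sigma)=\int_0^1(1-t)\,\|\rho-\sigma\|^2_{t\rho+(1-t)\sigma}\,dt .$$
*Consequently $D(\rho\|\sigma)\le\|\rho-\sigma\|_\sigma^2$, and $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_\Omega^2$ whenever $\rho,\sigma\le\Omega$.*

Let $H$ be an observable on $A$ with extreme eigenvalues $y_-\le y_+$. We call $w=y_+-y_-$ its *width*. The *binary measurement* of $H$ gives $Y=y_+$ with effect $(H-y_-)/w$, and $Y=y_-$ otherwise; for $w=0$, $Y$ is constant. In every state, the mean of $Y$ is $\langle H\rangle$. Given a state $\rho_{AC}$, put
$$\xi_H=\mathrm{tr}_A\big[((H-\langle H\rangle)\otimes\mathrm{id})\rho_{AC}\big]=\mathbb E\big[(Y-\mathbb EY)\rho_{C|Y}\big].$$

**Lemma 3.**

*(a) $G_u(\xi_H|\rho_C)$ does not increase when a part of $C$ is discarded, and it is at most $w^2/(1+u)$.*

*(b) $\|\xi_H\|^2_{\rho_C}\le w\|\xi_H\|_1$.*

*(c) $G_u(\xi_H|\rho_C)\le w^2I(Y:C)/\eta(u)$.*

*Proof of Lemma 3.* We may assume $\xi_H\ne0$.

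(a) Maximizing entry by entry shows that
$$G_u(\xi|\sigma)=\max_F\big\{2\,\mathrm{Re}\,\mathrm{tr}(F^\dagger\xi)-\mathrm{tr}(F^\dagger\sigma F)-u\,\mathrm{tr}(F\sigma F^\dagger)\big\}.$$
Restricting the maximum to operators $F\otimes\mathrm{id}$ proves monotonicity under a partial trace. If $Y$ itself is adjoined to $C$, the value becomes $\mathrm{Var}(Y)/(1+u)$.

(b) We have $-w\rho_C\le\xi_H\le w\rho_C$. Hence
$$\|\xi_H\|^2_{\rho_C}\le\mathrm{tr}\big(\xi_H\rho_C^{-1/2}\xi_H\rho_C^{-1/2}\big)\le w\|\xi_H\|_1.$$

(c) Let $\pi_\pm$ be the probabilities of $y_\pm$, and $\rho_\pm$ the conditional states of $C$. Then $\xi_H=\pm w\pi_\pm(\rho_\pm-\rho_C)$. Lemma 2 with $\Omega=\rho_C/\pi_\pm$ gives
$$\pi_\pm D(\rho_\pm\|\rho_C)\ge\frac{\|\xi_H\|^2_{\rho_C}}{2w^2}.$$
Summing, $\|\xi_H\|^2_{\rho_C}\le w^2I(Y:C)$. Moreover, $a+tb\le(t/u)(a+ub)$ for $t\ge u$, so (8) gives
$$\Lambda(a,b)\ge\frac u{a+ub}\int_u^\infty\frac{dt}{t(1+t)}=\frac{\eta(u)}{a+ub}.$$
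Thus $\eta(u)G_u(\xi_H|\rho_C)\le\|\xi_H\|^2_{\rho_C}$. ∎

*Reduction to weighted sums:*

Fix weights $\lambda_l\ge0$. With suprema over ensembles on $A$, put
$$\chi_\lambda=\sup_{\mathcal E}\sum_l\lambda_l\chi(\mathcal E;W_l),\qquad\chi_l^*=\sup_{\mathcal E}\chi(\mathcal E;W_l).$$
The set $\mathcal R_1$ is compact, convex, and closed under decreasing coordinates. So it suffices to prove, for all weights and every ensemble on $A^n$, that
$$\frac1n\sum_l\lambda_lI(X:B_l^n)\lesssim\frac K{\ln K}\,\chi_\lambda .\tag{9}$$
Since $\lambda_l\chi_l^*\le\chi_\lambda$, we have
$$\sum_l\lambda_l\chi_l^*\le K\chi_\lambda.\tag{10}$$
We call a contribution to $\frac1nI(X:B_l^n)$ *negligible* if it is $\lesssim\chi_l^*/\ln K$. By (10), negligible contributions satisfy (9).

*Estimates for one link:*

We fix a node and drop the index $l$. From now on $B_i$ denotes the $i$th output of this node. We restrict the output space to the support of $W(\mathrm{id})$.

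Let $\sigma$ be an output of $W$ with maximal determinant, as in the theory of optimal designs [18]. Differentiating $\ln\det$ from $\sigma$ towards another output $\beta$ gives $\mathrm{tr}(\sigma^{-1}\beta)\le d$. Hence every output satisfies $\beta\le d\sigma$.

Suppose that an operator $\Omega$ dominates all outputs. Consider an ensemble with outputs $\beta_x$ and average output $\beta_{\mathcal E}$, and any two outputs $\beta,\beta'$. By Lemma 2,
$$\sum_xP(x)\|\beta_x-\beta_{\mathcal E}\|_\Omega^2\le2\chi(\mathcal E;W),\qquad\|\beta-\beta'\|_\Omega^2\le8\chi^*.\tag{11}$$
The second inequality is the first one for two equiprobable inputs.

Let $\omega=\sum_jp_j|j\rangle\langle j|$ be a state with $p_1\ge p_2\ge\dots>0$. For $j\le k$, the *observables of the entry $(j,k)$* are the two observables $H',H''$ on $A$ whose expectations are the real and imaginary parts of $\langle j|W(\cdot)|k\rangle$. Let $w$ be the larger of their widths. Given a state $\rho_{AC}$, let $\rho_{BC}$ be its image under $W$, and put
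$$\Xi_{jk}=\langle j|(\rho_{BC}-\rho_B\otimes\rho_C)|k\rangle=\xi_{H'}+i\,\xi_{H''}.$$
Since $I(B:C)\le D(\rho_{BC}\|\omega\otimes\rho_C)$, Lemma 2 gives
$$I(B:C)\le2\|\rho_B-\omega\|_\omega^2+4\sum_{j\le k}Q_{jk}.\tag{12}$$
Here, with $\mu_a$ the nonzero eigenvalues of $\rho_C$, and by (8),
$$Q_{jk}=\sum_{a,b}|(\Xi_{jk})_{ab}|^2\Lambda(p_j\mu_a,p_k\mu_b)=\int_0^\infty\frac{G_u(\Xi_{jk}|\rho_C)}{p_k+p_ju}\,du .\tag{13}$$
Lemma 3(a) implies
$$G_u(\Xi_{jk}|\rho_C)\le2\sum_{H\in\{H',H''\}}G_u(\xi_H|\rho_C)\le\frac{4w^2}{1+u},\qquad Q_{jk}\le4w^2\Lambda(p_j,p_k).\tag{14}$$
Write $\mathrm{Var}_{\mathcal E}(H)$ for the variance of $x\mapsto\mathrm{tr}\,\rho_xH$. If the operator $\Omega$ in (11) is diagonal with entries $t_j$, then for $H\in\{H',H''\}$,
$$\Lambda(t_j,t_k)\,\mathrm{Var}_{\mathcal E}(H)\le2\chi(\mathcal E;W),\qquad\Lambda(t_j,t_k)\,w^2\le8\chi^*.\tag{15}$$

We first apply these estimates with $\omega=\sigma$ and $\Omega=d\sigma$. They give $I(B:C)\lesssim\chi^*$ for every $\rho_{AC}$. By the chain rule, every input state on $CA^s$ then satisfies
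$$I(C:B_1\cdots B_s)\lesssim s\chi^*.\tag{16}$$
(Dimension-dependent bounds of this kind are known; cf. [19].) Together with (10), this proves (9) for all $K$ below any bound depending on $d$. We may therefore assume that
$$L:=d\ln K\le\tfrac18K^{1/8}.$$

*Symmetrization and choice of the reference state:*

Let $m=\lceil\log K\rceil$. Taking independent copies of the ensemble on $A^n$, we may assume that $2^m$ divides $n$. We then permute the $n$ systems at random and add the permutation to $X$. This does not decrease any $I(X:B_l^n)$. The joint state is now invariant under permutations of the systems, up to a relabeling of $X$.

Let $\bar\beta$ be the common state of the $B_i$. We choose
$$\omega=(1-\epsilon)\bar\beta+\epsilon\sigma,\qquad\epsilon=1/\ln K.$$
Then $\omega$ is an output, $\bar\beta\le2\omega$, and $L\omega$ dominates all outputs.

Put $C_s=XB_1\cdots B_s$. By the chain rule and symmetry,
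$$I(X:B^n)\le\sum_{s=0}^{n-1}I(B_n:C_s).$$
We apply (12) to each state $\rho_{A_nC_s}$. Its first term is negligible, since by (11)
$$\|\bar\beta-\omega\|^2_\omega=\epsilon^2\|\bar\beta-\sigma\|_\omega^2\le\epsilon\|\bar\beta-\sigma\|_\sigma^2\le8d\epsilon\chi^*.$$

There are at most $d^2$ entries, so we fix $j\le k$. Let $\bar Q$ be the average of $Q_{jk}$ over $s$. It remains to bound $\sum_l\lambda_l\bar Q_l$ by the right-hand side of (9). Put
$$\theta=p_k/p_j,\qquad\nu=\ln(1/\theta).$$
We divide the nodes that have an entry $(j,k)$ into three kinds. Below, sums over $l$ run over the nodes of the kind under discussion.

*Analysis of nodes of the first kind, $\theta\ge K^{-1/4}$:*

By (13) and Lemma 3(b),
$$Q_{jk}\le\frac1{p_k}\|\Xi_{jk}\|^2_{\rho_{C_s}}\le\frac2{p_k}\sum_{H\in\{H',H''\}}w\|\xi_H\|_1 .$$
Fix $s$, and let $H$ be $H'$ for all nodes or $H''$ for all nodes. Let each node measure the sign of its operator $\xi_H$ on its system $C_s$, counting zero as positive. These operators are block diagonal in $X$ and otherwise act on the outputs of different nodes. The measurements can therefore be performed together. This is the only place where we use that the links come from one broadcast channel.

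Conditioning $A_n$ on $X$ and on all outcomes gives one ensemble $\mathcal E$ for all nodes. The covariance between a node's outcome and the conditional mean of its observable $H$ is $\|\xi_H\|_1$. Hence $\mathrm{Var}_{\mathcal E}(H)\ge\|\xi_H\|_1^2$.

Use (15) with $\Omega=L\omega$, noting that $\Lambda(Lp_j,Lp_k)\ge1/(Lp_j)$. This gives
$$\frac{w\|\xi_H\|_1}{p_k}\le4LK^{1/4}\sqrt{\chi^*\,\chi(\mathcal E;W)}.$$
By the Cauchy–Schwarz inequality and (10),
$$\sum_l\lambda_l\bar Q_l\lesssim LK^{3/4}\chi_\lambda\lesssim\frac K{\ln K}\chi_\lambda .$$

*Analysis of nodes of the second kind, $\theta<K^{-1/4}$ and $\chi^*\ge K^{-1/8}p_j$:*

Every output satisfies $|\beta_{jk}|^2\le\beta_{jj}\beta_{kk}\le L^2p_jp_k$. Hence $w^2\le4L^2p_jp_k$. Also $\Lambda(p_j,p_k)\le2\nu/p_j$. By (14),
$$Q_{jk}\le32L^2\theta\nu\,p_j\le8L^2K^{-1/8}(\ln K)\,\chi^*,$$
which is negligible.

*Analysis of nodes of the third kind, $\theta<K^{-1/4}$ and $\chi^*<K^{-1/8}p_j$:*

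Here $\nu>\frac14\ln K$. By (11) with $\Omega=L\omega$ and $\beta'=\omega$, every output satisfies
$$(\beta_{jj}-p_j)^2\le8Lp_j\chi^*\le p_j^2 .$$
Thus $\beta_{jj}\le2p_j$. A positive matrix of size at most $d$ is dominated by $d$ times its diagonal. So we may use (15) with $t_j=2dp_j$ and $t_i=dLp_i$ for $i\ne j$. Since $L\le\theta^{-1/2}$, we have $\Lambda(t_j,t_k)\ge\nu/(4dp_j)$. Therefore, for every ensemble $\mathcal E$ on $A$,
$$\frac\nu{p_j}\mathrm{Var}_{\mathcal E}(H)\lesssim\chi(\mathcal E;W),\qquad\frac\nu{p_j}w^2\lesssim\chi^*.\tag{17}$$

We next remove the two ends of the integral (13). By (14), the ranges $u\le\theta$ and $u\ge1$ contribute $\lesssim w^2/p_j$. This is negligible by (17).

For the range $u\le\chi^*/\ln K$, write $\rho^{jk}=\langle j|\rho_{BC}|k\rangle$, where $C=C_s$. The bound $\beta_{jj}\le2p_j$ holds for all inputs, so $\rho^{jj}\le2p_j\rho_C$. Taking a Schur complement gives $(\rho^{jk})^\dagger\rho_C^{-1}\rho^{jk}\le2p_j\rho^{kk}$. Hence
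$$G_u(\rho^{jk}|\rho_C)\le\mathrm{tr}\big((\rho^{jk})^\dagger\rho_C^{-1}\rho^{jk}\big)\le2p_j\bar\beta_{kk}\le4p_jp_k .$$
Now $\Xi_{jk}=\rho^{jk}-\bar\beta_{jk}\rho_C$ and $|\bar\beta_{jk}|^2\le4p_jp_k$. Thus $G_u(\Xi_{jk}|\rho_C)\le16p_jp_k$. This range contributes at most $16\chi^*/\ln K$, which is negligible.

What remains is the range $u_0\le u\le1$, where
$$u_0=\max\{\theta,\ \chi^*/\ln K\}<K^{-1/8}.$$
Put $u_i=4^iu_0$, and let $i_0$ be the last index with $u_i\le1$. Then $i_0\le\nu$. Let $\bar G_u(H)$ be the average of $G_u(\xi_H|\rho_{C_s})$ over $s$. Since $G_u$ decreases in $u$, the remaining part of $\bar Q$ is
$$\lesssim\frac1{p_j}\sum_{H\in\{H',H''\}}\ \sum_{i=0}^{i_0}\bar G_{u_i}(H).\tag{18}$$
We have $\chi^*\le u_0\ln K\le8\eta(u_0)$. For $i\le i_0$ we also have
$$\ln(1+1/u_0)\le i\ln4+\ln(1+1/u_i)\le(1+2i)\ln(1+1/u_i).$$
Together these give
$$\chi^*/\eta(u_i)\le8(1+2i)\,4^{-i}.\tag{19}$$

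*Replacing earlier outputs by a few measured inputs:*

Fix $H\in\{H',H''\}$ and $\tau\in\{1,\frac12,\dots,2^{-m}\}$. Let $Y_a$ be the outcome of the binary measurement of $H$ on $A_a$. Define
$$v(\tau)=\mathrm{Var}\big(\mathbb E[Y_n\mid X,Y_1,\dots,Y_{\tau n-1}]\big).$$
We claim that for every $u>0$,
$$\bar G_u(H)\lesssim\tau w^2+v(\tau)+\frac{w^2\chi^*}{\tau\,\eta(u)}.\tag{20}$$

Let $T$ be the set of the last $\tau n$ positions. Perform the binary measurement at these positions, and let $B'=B_1\cdots B_{n-\tau n}$. For $a\in T$, let $Z_a$ consist of $X$ and the outcomes $Y_b$ with $b\in T$, $b<a$. By the chain rule and (16),
$$\sum_{a\in T}I(Y_a:B'|Z_a)\le I(XY_T:B')\lesssim n\chi^*.$$
So there is an $a\in T$ with $I(Y_a:B'|Z_a)\lesssim\chi^*/\tau$.

Let $s\le n-\tau n$. By symmetry and Lemma 3(a), $G_u(\xi_H|\rho_{C_s})$ is at most the corresponding quantity for $A_a$ and the system $Z_aB'$. As $Z_a$ is classical, the latter quantity equals
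$$\sum_zP(z)\,G_u\big((b_z-\langle H\rangle)\rho_z+\xi_z\,\big|\,\rho_z\big).$$
Here $b_z=\mathbb E[Y_a|Z_a=z]$, $\rho_z$ is the conditional state of $B'$, and $\xi_z$ is the operator $\xi_H$ of the conditional state of $A_aB'$. We have $G_u(\rho_z|\rho_z)\le1$. Using Lemma 3(c) for $\xi_z$, we see that the sum is at most
$$2\,\mathrm{Var}(b_{Z_a})+\frac{2w^2\,I(Y_a:B'|Z_a)}{\eta(u)}.$$
Since $Z_a$ contains at most $\tau n-1$ outcomes, $\mathrm{Var}(b_{Z_a})\le v(\tau)$. There are fewer than $\tau n$ other values of $s$, and each contributes at most $w^2$ by Lemma 3(a). This proves (20).

We insert (20) into (18), using $\tau_i=2^{-\min\{i,m\}}$ at the point $u_i$. Then $\sum_i\tau_i\le2+\nu/K$, and by (19),
$$\sum_i\frac{\chi^*}{\tau_i\eta(u_i)}\le8\sum_i(1+2i)2^{-i}\lesssim1.$$
The first and last terms of (20) thus contribute $\lesssim(1+\nu/K)w^2/p_j$, which is negligible by (17). For each of the two observables we are left with at most
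$$\frac1{p_j}\Big[\sum_{i=0}^mv(2^{-i})+\nu\,v(2^{-m})\Big].\tag{21}$$

*Sharing the measured inputs among the nodes:*

Fix $\tau$, and divide the nodes of the third kind into at most $\lceil\tau K\rceil$ groups of size at most $1/\tau$. Within a group, give the nodes disjoint subsets of $\{1,\dots,n-1\}$, each of size $\tau n-1$. On each subset, perform the binary measurement of the corresponding node.

Conditioning $A_n$ on $X$ and on all these outcomes gives one ensemble $\mathcal E$ for the group. By symmetry, $\mathrm{Var}_{\mathcal E}(H_l)\ge v_l(\tau)$ for each of its members. Applying (17) and summing over the groups, we obtain
$$\sum_l\lambda_l\frac{\nu_l}{p_{j,l}}\,v_l(\tau)\lesssim\lceil\tau K\rceil\,\chi_\lambda .$$
Recall that $\nu_l>\frac14\ln K$ and $2^{-m}K\le1$. The weighted sum of (21) is therefore
$$\lesssim\frac1{\ln K}\sum_{i=0}^m(2^{-i}K+1)\,\chi_\lambda+\chi_\lambda\lesssim\frac K{\ln K}\chi_\lambda .$$
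This proves (9), and with it Theorem 3. ∎

Combining the three theorems, we obtain the following.

**Corollary 1.** *Let $K\to\infty$.*

1. *For fixed $d\ge2$, the supremum of $g(N)$ over broadcast channels with $K$ receivers of dimension at most $d$ is $\Theta(K/\log K)$. The same holds if all links are also required to be entanglement breaking.*
2. *For entanglement-breaking links of unrestricted dimension, the supremum lies between $(1-o(1))K/\log K$ and $K/2$.*

**Remark 1.** If $N$ itself is entanglement breaking, then $g(N)=1$ for every $K$. In this case one measurement serves all links, and the proof of Theorem 2 applies to all nodes at once with $U_i=(X,Y_1,\dots,Y_{i-1})$. This covers all broadcast channels with classical outputs. The non-commuting output states in (7) are thus essential.

**Remark 2.** The gain of Theorem 1 carries over to the whole two-phase protocol. Let the phases have equal length, and let the multiple-access channel deliver one noiseless bit per use from each node. The symmetric message rate of decode-and-forward is then $R_{\rm prod}/(K-1)$ for product codes, and at least $R_{\rm ent}/(K-1)$ for entangled codes. The proof of Lemma 1 also applies to a single common message of rate $R$, with $R_l=R$ for all $l$. All three theorems therefore hold for multicast as well.

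**Remark 3.** Two questions remain open. The smallest number of nodes for which entanglement-breaking links admit a gain lies between $3$ and $10$, and we have not determined it. We also do not know whether entanglement-breaking links whose output dimension grows with $K$ can remove the logarithm in the second part of Corollary 1.
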